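\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\val}[2]{#1\langle #2\rangle}
\newcommand{\ModP}[1]{\mathrm{Mod}_{#1}\mathrm{P}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EFred}{\mathsf{EF}{+}\forall\mathsf{red}}
\newcommand{\Gs}{\mathsf{G}}

\title{Local Reasoning on Quantified Constraints:\\
A Dichotomy between Modular Counting and PSPACE\\
for Calculi that Contain the Modular Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

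\begin{document}
\maketitle

\begin{abstract}
Solvers for quantified constraints simplify their input by local rules, which
rewrite a bounded number of variables and constraints and ignore the rest. We
study all sound rules of this kind over a fixed finite set of values, and we
measure their strength by the cost of extracting a winning strategy from a
refutation. This cost is tied to the lattices in which the rules remain valid
when $\exists$ and $\forall$ are read as join and meet.

Our main result is a dichotomy for every finite set of sound local rules that
contains Dedekind's modular law and is supplied with enough structural rules.
If, for some prime $p$, all the rules are valid in the subspace lattices of
vector spaces over $\F_p$, then strategies can be extracted in polynomial time
with a $\ModP{p}$ oracle. Otherwise extraction is PSPACE-complete. The criterion
is decidable, and the first bound is attained for every $p$; for $p=2$ the
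rule that attains it is the Fano configuration. If
$\ModP{q}\not\subseteq\ModP{p}/\poly$ for all distinct primes, we obtain
infinitely many pairwise incomparable proof systems strictly between extended
Frege with universal reduction and the sequent calculus $\Gs$. We also show that
the sound rules of large enough bounded width that never require two opposite
quantifiers to be adjacent have, together, exactly the strength of extended
Frege with universal reduction.
\end{abstract}

\section{Introduction}

\subsection{Quantified Constraints and Local Rules}

A Quantified Constraint Satisfaction Problem (QCSP) describes a game in which
two players assign variables in a prescribed order. Bordeaux, Cadoli and
Mancini \cite{BCM} identified the properties that allow a solver to simplify such
a game, among them inconsistency, substitutability and removability, and proved
that detecting them is PSPACE-complete. They then turned to \emph{local}
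reasoning. Checking the constraints one at a time is correct for most of their
deep properties, but it fails for removability and for the shallow properties,
which depend on the order of the variables.

This leaves a general question. What are all the correct local deductions on a
QCSP, and how much can be achieved by chaining them? If every variable is
existential, the answer is uniform: extended Frege simulates any finite set of
such deductions. We show that with alternating quantifiers the answer depends
on the rules, and that projective geometry over the prime fields explains how.

\subsection{Reasoning with Local Rules}
\label{sec:example}

Suppose that a QCSP contains three consecutive variables
\[
\exists x\in\{0,1,2\}.~\forall u\in\{0,1\}.~\exists y\in\{0,1\},
\]
and that the only constraint on $x$ is
$(u=0\wedge y=0)\vee(u=1\wedge x\in\{y,2\})$. Let $A$, $B$, $C$ be the truth
values of the rest of the game after $(u,y)=(0,0)$, $(1,0)$, $(1,1)$. The three
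values of $x$ are worth $A\wedge B$, $A\wedge C$ and $A\wedge(B\vee C)$. Value~2
can therefore always be removed; it is shallow-removable in the sense of
\cite{BCM}. The reason is the distributive law
\begin{equation}
A\wedge(B\vee C)\;\le\;(A\wedge B)\vee(A\wedge C).
\label{eq:dist}
\end{equation}

One might expect so small a deduction to be harmless. But suppose that the
universal player can win the simplified game and now has to answer $x=2$. He
must consult his strategy twice, on $x=0$ and on $x=1$. These calls multiply
along a chain of deductions, and we shall see that recovering his strategy
becomes PSPACE-hard.

A second guess is that there are just two kinds of rules: those that consult the
strategy once, and those that consult it repeatedly and lead to PSPACE. This
guess also fails, under standard assumptions. The \emph{modular law}
\begin{equation}
A\wedge\bigl(B\vee(A\wedge C)\bigr)\;\le\;(A\wedge B)\vee(A\wedge C)
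\label{eq:mod}
\end{equation}
may need two calls as well. Unlike (\ref{eq:dist}), however, it remains true for
subspaces of a vector space. This allows the calls to be replaced by a linear
combination of strategies, and linear combinations can be composed by counting.

\subsection{Overview of the Contributions}

After the background of Section~\ref{sec:qcsp}, Section~\ref{sec:rules} defines
local rules in general. A rule is \emph{$\F_p$-linear} if it stays valid when
truth values are replaced by subspaces of an $\F_p$-vector space.
Section~\ref{sec:relations} shows that soundness and linearity are decidable,
and places the resulting proof systems among the standard ones.

Section~\ref{sec:complexity} contains the main result,
Theorem~\ref{thm:main}. Take any finite set of sound local rules that includes
the modular law, and add enough \emph{structural} rules; these are valid in all
lattices, and on their own they allow polynomial-time strategy extraction. Then
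\begin{quote}
\emph{either all the rules are $\F_p$-linear for some prime $p$, and strategies
can be extracted with a $\ModP{p}$ oracle, or strategy extraction is
PSPACE-complete.}
\end{quote}
For each $p$ we give a rule that attains the first bound. Together with the
modular law it reaches a threshold: adding any sound rule that is not
$\F_p$-linear gives PSPACE. We do not classify the calculi that lack the modular
law. Earlier work is discussed in Section~\ref{sec:conclusion}, and all proofs
are in Appendix~\ref{app}.

\section{Quantified Constraint Satisfaction Problems}
\label{sec:qcsp}

\subsection{Definition of QCSP}

We fix a finite set $\D\supseteq\{0,1\}$. A \emph{prefix} $P$ is a sequence of
distinct variables, each with a quantifier and a nonempty domain included in
$\D$. We write $[P]$ for its set of assignments, or \emph{plays}. A
\emph{position} is an assignment to an initial segment of $P$, and
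$\varepsilon$ is the empty position. A QCSP $P.C$ consists of a prefix and a set
$C$ of constraints, given by tables. A \emph{solution} is a play that satisfies
$C$. The false constraint with no variable is denoted by $\bot$.

\subsection{Game-Theoretic and Lattice-Theoretic Material}

A position is \emph{winning} if the existential player can force a solution from
it, and \emph{losing} otherwise. The QCSP is true if $\varepsilon$ is winning.
The \emph{outcomes} of \cite{BCM}, which are the plays of the winning existential
strategies, are the plays all of whose initial segments are winning.

Let $x=(x_a)_{a\in[P]}$ be a family of elements of a lattice. We write
$\val{P}{x}$ for the element obtained by eliminating the variables from right to
left, with a join for each $\exists$ and a meet for each $\forall$. In the
lattice $\{0,1\}$ this is the usual truth value. In the lattice $\Sub(V)$ of
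subspaces of a vector space $V$, the quantifiers become sum and intersection.
All our vector spaces have finite dimension.

A \emph{term} over a finite set $J$ is a prefix $W$ with a map $\pi:[W]\to J$.
Its value at $(x_j)_{j\in J}$ is $\val{W}{(x_{\pi(a)})_a}$. By idempotence, every
lattice polynomial is equal in all lattices to a term with Boolean variables.
We fix such a term for each polynomial that we mention.

\section{Definitions of the Local Rules}
\label{sec:rules}

\subsection{Basic Definitions}

\begin{definition}
A \emph{local rule} consists of two QCSPs $W_1\cdots W_m.\,C$ and
$W'_1\cdots W'_m.\,C'$, whose prefixes are cut into possibly empty
\emph{windows}, and of a set $S$ of \emph{shared} variables that occur in both.
Its \emph{instances} are, up to renaming, the steps
\[
G_0W_1G_1\cdots W_mG_m.\;C\cup R
\quad\Longrightarrow\quad
G_0W'_1G_1\cdots W'_mG_m.\;C'\cup R .
\]
Here the \emph{gaps} $G_i$ are arbitrary prefixes on other variables, and $R$ is
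any set of constraints on $S$ and the variables of the gaps. The rule is
\emph{sound} if, in every instance, truth of the left side implies truth of the
right side. Its \emph{width} is its number of variables.
\end{definition}

A rule may thus remove values, add or delete variables and constraints, and
move or change quantifiers. It may rely on the order of its variables, on some
of them being adjacent, and on some of them occurring nowhere else.

\begin{definition}
A rule is \emph{flat} if none of its windows contains both quantifiers.
\end{definition}

\begin{example}
Replacing a constraint of bounded arity by its own set of outcomes, which is the
local consistency step of \cite{BCM}, is a sound flat rule with one variable per
window. The rule of Section~\ref{sec:example} has one window and
$S=\{u,y\}$. It is not flat, and adjacency is needed: if a Boolean universal
variable $v$ stands between $u$ and $y$, and $R$ says $u=1\to y=v$, then $2$ is
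the only winning value of $x$.
\end{example}

\begin{definition}
Let $(W,\pi)\le(W',\pi')$ be an inequality between terms over a set $J$ of bit
strings of equal length. Its \emph{rule} has one window and shares a block
$\bar z$ of Boolean variables:
\[
W\,\exists\bar z.\;(\bar z=\pi)\quad\Longrightarrow\quad
W'\,\exists\bar z.\;(\bar z=\pi').
\]
The \emph{modular rule} is the rule of (\ref{eq:mod}). The \emph{structural
rules} are the sound flat rules and the rules of the inequalities that hold in
all lattices.
\end{definition}

Since $s\le t$ is equivalent to $s\vee t\le t$, one can think of any such
inequality as the removal of a value, as in Section~\ref{sec:example}.

\begin{definition}
A \emph{calculus} $\R$ is a finite set of sound local rules. A \emph{refutation}
of a QCSP is a sequence of instances of these rules, each labelled with its rule
and renaming, that leads to a QCSP containing $\bot$. We write $\R^{(k)}$ for
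$\R$ together with all structural rules of width at most $k$.
\end{definition}

\subsection{Generalization: Linear Rules}

Soundness refers to contexts $R$ with values in $\{0,1\}$. We now let them take
other values.

\begin{definition}
Let $L$ be a lattice with least element $0$. Choose gaps, and a map $R$ from the
values of $S$ and of the gap variables to $L$. Label a play of the left side by
its value under $R$ if it satisfies $C$, and by $0$ otherwise. Label the right
side likewise, using $C'$. The rule \emph{holds in $L$} if, for all such choices,
the value of the left side is at most that of the right side. It is
\emph{$F$-linear}, for a field $F$, if it holds in $\Sub(V)$ for every
$F$-vector space $V$.
\end{definition}

A rule is sound iff it holds in $\{0,1\}\cong\Sub(F)$, so linear rules are sound.
The rule of an inequality holds in $L$ iff the inequality does. In particular
the modular rule is linear over every field. The distributive law
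(\ref{eq:dist}) is linear over none, as three lines in a plane show.

The next family supplies our main examples.

\begin{definition}
A \emph{gate} is a partial function $f:\{0,1\}^m\rightharpoonup\{0,1\}$ that takes
both values. Its \emph{gate inequality}, and by extension its \emph{gate rule}, is
\begin{equation}
\bigwedge_{c\in\{0,1\}}\;\bigvee_{a\in f^{-1}(c)}\;\bigwedge_{i\le m}x_{i,a_i}
\;\le\;\bigvee_{i\le m}\;\bigwedge_{c\in\{0,1\}}x_{i,c}.
\label{eq:gate}
\end{equation}
For a prime $p$, the gate $f_p$ has arity $(p-1)p^{2(p-1)}$. It returns
$\sum_i a_i \bmod p$, and is defined where this residue is $0$ or $1$.
\end{definition}

\begin{example}
For the exclusive or of two bits, the inequality reads
\[
\bigl((A\wedge B)\vee(A'\wedge B')\bigr)\wedge
\bigl((A\wedge B')\vee(A'\wedge B)\bigr)\;\le\;(A\wedge A')\vee(B\wedge B').
\]
Take for $A,B,A',B'$ the sides of a quadrangle in a projective plane. The
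inequality says that the three diagonal points are collinear. This is the Fano
configuration, which characterizes the fields of characteristic~2.
\end{example}

\section{Relations between the Rules}
\label{sec:relations}

\subsection{Relations between Classes of Rules}

Soundness and linearity quantify over infinitely many contexts. We prove that a
single choice of gaps is enough to test them, and that linearity then amounts to
a system of linear equations with integer coefficients.

\begin{proposition}
\label{prop:decide}
\emph{(a)} Structural rules hold in every lattice with a least element, so they
are linear over every field. \emph{(b)} Given a finite set of local rules, one can
decide whether they are sound, and whether there is a prime $p$ for which they
are all $\F_p$-linear.
\end{proposition}

\begin{proposition}
\label{prop:gate}
Every gate rule is sound. The gate rule of $f$ is $F$-linear iff $f$ is the
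restriction of an affine function over $F$. In particular, for primes $p$ and
$q$, the gate rule of $f_p$ is $\F_q$-linear iff $q=p$.
\end{proposition}

\subsection{Relations with the Standard Proof Systems}

We compare proof systems on Boolean QCSPs with constraints of arity at most
three, read as prenex 3-CNF formulas. One system \emph{simulates} another if its
shortest refutations are at most polynomially longer, and \emph{p-simulates} it
if refutations can be translated in polynomial time. The two reference systems
are extended Frege with universal reduction, $\EFred$ \cite{BBCP}, and the
sequent calculus $\Gs$ for quantified Boolean logic \cite{KP,CM}.

\begin{proposition}
\label{prop:systems}
\emph{(a)} For all large enough $k$, the calculus of sound flat rules of width at
most $k$ and $\EFred$ p-simulate each other. \emph{(b)} $\Gs$ p-simulates every
calculus.
\end{proposition}

So no finite collection of sound flat rules, known or yet to be proposed, goes
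beyond $\EFred$. Any further strength comes from the adjacency of opposite
quantifiers.

\section{Complexity Results}
\label{sec:complexity}

\subsection{Encoding Issues}

An \emph{extraction algorithm} for a calculus receives a refutation of a QCSP and
a position at which the universal player is to move, and returns a move. For
each refutation, these moves must form a strategy that falsifies the QCSP.
Polynomial space always suffices, since one can ignore the refutation and solve
the game.

We say that extraction is \emph{hard} for a class if the following holds for
every language $K$ in the class. Given $1^n$, one can construct in polynomial
time a refutation of a Boolean QCSP
$\exists x_1\cdots\exists x_n\forall c\,P.\,C$, with constraints of arity at most
three, in which the position $(x,c)$ is losing iff $c\ne K(x)$. The first move of
any extracted strategy then decides $K$.

Recall that $K\in\ModP{p}$ if there are a polynomial $d$ and a polynomial-time
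predicate $h$ such that $x\in K$ iff
$\sum_{y\in\{0,1\}^{d(|x|)}}h(x,y)\not\equiv0\pmod p$. If this sum is always
$0$ or $1$, then $K\in\mathrm{UP}$.

\subsection{Upper Bounds}

\begin{proposition}
\label{prop:P}
A calculus of structural rules has a polynomial-time extraction algorithm.
\end{proposition}

\begin{proposition}
\label{prop:upper}
Let $p$ be a prime. A calculus of $\F_p$-linear rules has an extraction algorithm
that runs in polynomial time with a $\ModP{p}$ oracle.
\end{proposition}

The proof of Proposition~\ref{prop:upper} does not transport ordinary strategies
along the refutation. It transports mixed strategies whose ``probabilities'' lie
in $\F_p$. Each step acts linearly on them, and the universal player wins by
keeping the probability of the current position nonzero.

\subsection{Lower Bounds}

For $n\ge1$, Huhn's \emph{$n$-distributive law} \cite{Huhn} is the inequality
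\begin{equation}
x\wedge\bigvee_{i=0}^{n}y_i\;\le\;
\bigvee_{j=0}^{n}\Bigl(x\wedge\bigvee_{i\ne j}y_i\Bigr).
\label{eq:ndist}
\end{equation}
It is the distributive law for $n=1$, and it becomes weaker as $n$ grows.

\begin{proposition}
\label{prop:lower}
For all large enough $k$, extraction for $\{\rho\}^{(k)}$ is:
\begin{itemize}
\item[\emph{(a)}] $\ModP{p}$-hard if $\rho$ is the gate rule of $f_p$, or if $p=2$
and $\rho$ is the Fano rule;
\item[\emph{(b)}] $\PSPACE$-hard if $\rho$ is the rule of (\ref{eq:ndist}), for any
$n\ge1$;
\item[\emph{(c)}] $\mathrm{UP}$-hard if $\rho$ is the modular rule.
\end{itemize}
\end{proposition}

\subsection{Complexity Characterization}

In the presence of the modular law, these bounds account for every calculus.

\begin{theorem}
\label{thm:main}
Let $\R$ be a calculus that contains the modular rule.
\begin{enumerate}
\item If there is a prime $p$ for which all rules of $\R$ are $\F_p$-linear, then
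for every $k$ the calculus $\R^{(k)}$ has an extraction algorithm that runs in
polynomial time with a $\ModP{p}$ oracle.
\item Otherwise, for all large enough $k$, extraction for $\R^{(k)}$ is
$\PSPACE$-complete.
\end{enumerate}
It is decidable which case holds.
\end{theorem}

Let $\R_p$ consist of the modular rule, the gate rule of $f_p$, and the structural
rules up to a width that suffices for Propositions~\ref{prop:systems}
and~\ref{prop:lower}.

\begin{proposition}
\label{prop:conseq}
Let $p$ and $q$ be primes.
\begin{itemize}
\item[\emph{(a)}] Extraction for $\R_p$ is $\ModP{p}$-hard, and is possible in
polynomial time with a $\ModP{p}$ oracle.
\item[\emph{(b)}] If $\rho$ is sound and not $\F_p$-linear, then extraction for
$(\R_p\cup\{\rho\})^{(k)}$ is $\PSPACE$-complete for all large enough $k$.
\item[\emph{(c)}] $\R_p$ p-simulates $\EFred$. The converse simulation would imply
$\ModP{p}\subseteq\mathrm{P}/\poly$.
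\item[\emph{(d)}] $\Gs$ p-simulates $\R_p$. The converse simulation would imply
$\PSPACE\subseteq\ModP{p}/\poly$.
\item[\emph{(e)}] If $\R_p$ simulates $\R_q$, then
$\ModP{q}\subseteq\ModP{p}/\poly$.
\end{itemize}
\end{proposition}

\section{Concluding Remarks}
\label{sec:conclusion}

\subsection{Related Works}

The study of local detection in \cite{BCM} treats a fixed list of properties. For
classical binary CSPs, Cohen et al.\ \cite{CCEZ} classify elimination rules given
by forbidden patterns. Both works ask which rules are correct; we ask in
addition what a sequence of correct steps can compute.

In QBF proof complexity, Beyersdorff et al.\ \cite{BBCP} characterized $\EFred$ by
provably correct strategy circuits. Chew and Slivovsky \cite{CS} used this to
simulate a number of particular calculi, and
Proposition~\ref{prop:systems}(a) applies the same characterization to all flat
rules at once. At the other end, Chew and Clymo \cite{CC} proved that extraction
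for QRAT is PSPACE-hard. We borrow their idea of a first universal move that
chooses between a statement and its negation. Further simulations among strong
systems appear in \cite{CH,CP}, and the fragments of $\Gs$ with bounded
alternation have witnessing problems related to the polynomial hierarchy
\cite{CM}. We know of no earlier classification of local rules by their
extraction complexity, and of no earlier appearance of the classes $\ModP{p}$ in
this role.

Several tools come from elsewhere. Joyal \cite{Joyal} read Whitman's theorem on
free lattices \cite{Whitman} as a statement about games, and
Proposition~\ref{prop:P} rests on that reading. Hutchinson and Cz\'edli \cite{HC}
reduced identities of submodule lattices to linear systems; Lemma~\ref{lem:matrix}
is a form of their test. The flows used there are the realization plans of
Koller, Megiddo and von Stengel \cite{KMS}, with weights in an arbitrary field.
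Inequality (\ref{eq:gate}) expresses the Karchmer--Wigderson relation \cite{KW} of
the gate. Lemma~\ref{lem:geometry} belongs to the theory of frames of Huhn
\cite{Huhn} and Herrmann \cite{Herrmann}; we include a proof for convenience.

\subsection{Conclusion}

Above the modular law, a calculus of local rules either is linear over a prime
field or has PSPACE-complete strategy extraction, and a finite computation tells
which. Two questions remain. The first is to classify the calculi without the
modular law, which is a real hypothesis by Proposition~\ref{prop:lower}(c). The
second is to find the exact extraction complexity of every linear calculus, for
instance of the modular law alone, which lies below $\ModP{p}$ for all primes at
once.

\appendix
\section{Proofs of the Main Propositions}
\label{app}

\subsection{Testing a Rule Window by Window}

Fix a rule and a field $F$. Let $\V$ be either the class of all nonzero
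$F$-spaces, for linearity, or the class of one-dimensional $F$-spaces, for
soundness. Both are closed under tensor products. For
$\alpha\in[W_1\cdots W_i]$ and $\beta\in[W'_1\cdots W'_i]$, we define
$\alpha\preceq_i\beta$ by downward induction:
\begin{itemize}
\item $\alpha\preceq_m\beta$ iff $\alpha$ violates $C$, or $\beta$ satisfies $C'$
and agrees with $\alpha$ on $S$.
\item $\alpha\preceq_{i-1}\beta$ iff $\val{W_i}{x}\subseteq\val{W'_i}{y}$ for all
families $x,y$ of subspaces of a space in $\V$ such that $x_a\subseteq y_b$
whenever $\alpha a\preceq_i\beta b$.
\end{itemize}
The \emph{test gaps} are the empty gap $G_0$ and the gaps
$G_i=\exists\bar a\,\forall\bar b$, where $\bar a$ and $\bar b$ are new copies of
the variables of $W_i$ and $W'_i$, with the same domains.

\begin{lemma}
\label{lem:windows}
The following are equivalent: \emph{(1)} the rule holds in $\Sub(V)$ for all
$V\in\V$; \emph{(2)} it does so for the test gaps;
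\emph{(3)} $\varepsilon\preceq_0\varepsilon$.
\end{lemma}

\begin{proof}
Let $R$ be a subspace-valued map on the values of $S$ and $G_{i+1},\dots,G_m$.
Write $L_i(\alpha,R)$ for the value of $W_{i+1}G_{i+1}\cdots W_mG_m$ when the first
$i$ windows are set to $\alpha$, plays being labelled by $R$ if they satisfy $C$
and by $0$ otherwise. Define $L'_i(\beta,R)$ likewise on the right.

(3)$\Rightarrow$(1). We claim that $\alpha\preceq_i\beta$ implies
$L_i(\alpha,R)\subseteq L'_i(\beta,R)$ for all $R$. This is clear for $i=m$. The
inclusion survives the quantifiers of $G_i$, by monotonicity, and the definition
of $\preceq_{i-1}$ carries it across the $i$-th windows. At $i=0$ it remains to
apply the quantifiers of $G_0$.

(1)$\Rightarrow$(2) is trivial. For (2)$\Rightarrow$(3) we use the test gaps, and
show by downward induction that if $\alpha\not\preceq_i\beta$, then
$L_i(\alpha,R)\not\subseteq L'_i(\beta,R)$ for some $R$ over a space in $\V$. For
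$i=m$, let $R$ be $F$ at $\alpha|_S$ and $0$ elsewhere.

Now let $\alpha\not\preceq_{i-1}\beta$, as witnessed by families $x,y$ in a space
$V$. The subspace $\bigcap_b y_b$ is contained in $\val{W'_i}{y}$, so the images
of $x,y$ in the quotient by this subspace are still witnesses. We may therefore
assume that $\bigcap_b y_b=0$. Let
$N=\{(a,b):\alpha a\not\preceq_i\beta b\}$. If $x_a\neq0$, then $(a,b)\in N$ for
some $b$.

For each $\nu=(a,b)\in N$, the induction hypothesis gives a space $T_\nu$, a map
$R_\nu$, a vector $v_\nu\in L_i(\alpha a,R_\nu)$, and a functional $\varphi_\nu$
that vanishes on $L'_i(\beta b,R_\nu)$ and has $\varphi_\nu(v_\nu)=1$. In
particular $\alpha a$ is winning in $W_1\cdots W_m.\,C$, since losing positions
have value $0$. Put $v=\bigotimes_\nu v_\nu$, and let
\[
\Phi=\mathrm{id}\otimes\bigotimes_\nu\varphi_\nu\;:\;
V\otimes\bigotimes_\nu T_\nu\longrightarrow V.
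\]
For values $(\bar a,\bar b)$ of $G_i$, define $R(\bar a,\bar b,\cdot)$ to be
$x_{\bar a}\otimes\bigotimes_\nu T_\nu$, except that when
$\nu=(\bar a,\bar b)\in N$ the factor $T_\nu$ is replaced by $R_\nu(\cdot)$. Then
$L_{i-1}(\alpha,R)=\val{W_i}{X}$ and $L'_{i-1}(\beta,R)=\val{W'_i}{Y}$, where
\[
X_a=\sum_{\bar a}\bigcap_{\bar b}L_i\bigl(\alpha a,R(\bar a,\bar b,\cdot)\bigr),
\qquad
Y_b=\sum_{\bar a}\bigcap_{\bar b}L'_i\bigl(\beta b,R(\bar a,\bar b,\cdot)\bigr).
\]
Tensoring with a fixed subspace preserves sums, intersections and $0$. Taking
$\bar a=a$, we obtain $X_a\supseteq x_a\otimes v$. Indeed, suppose $x_a\ne0$. For
$(a,\bar b)\in N$ we use the choice of $v_{(a,\bar b)}$. For the other $\bar b$,
the map $R(a,\bar b,\cdot)$ is constant and $\alpha a$ is winning.

Taking $\bar b=b$, we obtain $\Phi(Y_b)\subseteq y_b$. Indeed, $\Phi$ kills the
summand indexed by $\bar a$ if $(\bar a,b)\in N$, and otherwise maps it into
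$x_{\bar a}\subseteq y_b$.

A linear map sends the value of a family into the value of the family of images.
Hence $\val{W_i}{X}\supseteq\val{W_i}{x}\otimes v$, and
\[
\Phi(\val{W_i}{X})\supseteq\val{W_i}{x},\qquad
\Phi(\val{W'_i}{Y})\subseteq\val{W'_i}{y}.
\]
It follows that $\val{W_i}{X}\not\subseteq\val{W'_i}{Y}$.
\end{proof}

\subsection{Flows and Test Inequalities}

A \emph{flow} on a prefix assigns to each position a weight, in $F$ or in an
$F$-space, so that
\[
w(\alpha a)=w(\alpha)\ \text{ for all $a$, if the next variable is existential,}
\qquad
\sum_a w(\alpha a)=w(\alpha)\ \text{ if it is universal.}
\]
Its \emph{total} is $w(\varepsilon)$. A flow is determined by its weights on the
plays, and we identify it with this vector.

\begin{lemma}
\label{lem:matrix}
Let $W,W'$ be prefixes, ${\sim}\subseteq[W]\times[W']$, and $N\ge|[W']|$. The
following are equivalent:
\begin{enumerate}
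\item $\val{W}{x}\subseteq\val{W'}{y}$ for all families of subspaces of an
$F$-space such that $x_a\subseteq y_b$ whenever $a\sim b$;
\item the same holds for subspaces of $F^N$;
\item some matrix $(\lambda_{ab})$ over $F$, with $\lambda_{ab}=0$ unless
$a\sim b$, maps each flow on $W'$ to a flow on $W$ with the same total.
\end{enumerate}
Moreover, (3) is the solvability over $F$ of a computable linear system with
integer coefficients that does not depend on $F$.
\end{lemma}

\begin{proof}
Annihilators turn sums into intersections and intersections into sums. By
induction on the prefix, a functional $\varphi\in V^*$ therefore vanishes on
$\val{W}{x}$ iff it is the total of a $V^*$-valued flow $w$ such that each $w(a)$
vanishes on $x_a$.

(3)$\Rightarrow$(1). If $\varphi$ vanishes on $\val{W'}{y}$, take such a flow $w'$
for $y$. Then $\lambda w'$ is such a flow for $x$, so $\varphi$ vanishes on
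$\val{W}{x}$. The implication (1)$\Rightarrow$(2) is trivial.

(2)$\Rightarrow$(3). Let $V$ be the space of $F$-valued flows on $W'$; it embeds
in $F^N$. For a position $\beta$, let $e_\beta\in V^*$ be evaluation at $\beta$.
Put $y_b=\ker e_b$ and $x_a=\bigcap_{b:\,a\sim b}y_b$. The $e_\beta$ form a
$V^*$-valued flow, so $e_\varepsilon$ vanishes on $\val{W'}{y}$, and hence on
$\val{W}{x}$. Thus some $V^*$-valued flow $w$ on $W$ has total $e_\varepsilon$
and satisfies $w(a)\in x_a^\perp=\mathrm{span}\{e_b:a\sim b\}$. Writing
$w(a)=\sum_b\lambda_{ab}e_b$ gives the matrix.

Finally, a flow is freely determined by its total and by the weights of all
successors but the last at each universal position. This gives an integer basis
of the flows on $W'$ that is independent of $F$. Condition (3) need only be
imposed on that basis, where it is linear in $\lambda$.
\end{proof}

Call a rule \emph{vacuous} if $W_1\cdots W_m.\,C$ is false. The left side of such
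a rule always has value $0$, so it is linear over every field. Let $\rho$ be
sound and not vacuous; then $W'_1\cdots W'_m.\,C'$ is true as well. We map each
play $\alpha$ of $W_1\cdots W_m$ to an outcome $r(\alpha)$, working from left to
right. Universal values are kept. An existential value is kept if it leaves the
position constructed so far winning, and is otherwise replaced by the first value
that does. Define $r'$ likewise on the right.

Let $W^+$ and $W'^+$ be the two prefixes with the test gaps inserted, and let
$\gamma$ range over the values of these gaps. The \emph{test inequality} of $\rho$
is
\[
e(\rho):\qquad
\bigl(W^+,\;(\alpha,\gamma)\mapsto(r(\alpha)|_S,\gamma)\bigr)\;\le\;
\bigl(W'^+,\;(\beta,\gamma)\mapsto(r'(\beta)|_S,\gamma)\bigr).
\]
The maps $r,r'$ only replace joinands of value $0$ by repetitions of other
joinands. So the two terms, evaluated at a map $R$, give the two sides of $\rho$
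for the test gaps.

We apply Lemma~\ref{lem:matrix} to an inequality $(W,\pi)\le(W',\pi')$ by letting
$a\sim b$ mean $\pi(a)=\pi'(b)$. Its first two conditions then say that the
inequality holds in the corresponding subspace lattices: given $x,y$, evaluate it
at the subspaces $\sum_{\pi(a)=j}x_a$. Let $\Sigma(\rho)$ be the integer system
obtained from $e(\rho)$. With Lemma~\ref{lem:windows} we get, for every
$N\ge|[W'^+]|$,
\begin{equation}
\rho\text{ is $F$-linear}
\iff e(\rho)\text{ holds in }\Sub(F^N)
\iff \Sigma(\rho)\text{ is solvable over }F.
\label{eq:test}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
(a) Only flat rules need an argument. Take for $\V$ the one-dimensional spaces,
let $\alpha\preceq_{i-1}\beta$, and write $a\sim b$ for
$\alpha a\preceq_i\beta b$. An empty window may be counted as existential.
According to the quantifiers of $W_i$ and $W'_i$, the definition says:
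\begin{equation}
\begin{array}{ll}
(\exists,\exists):\ \text{each $a$ has some $b$ with $a\sim b$};\quad &
(\exists,\forall):\ \text{$a\sim b$ for all $a,b$};\\
(\forall,\forall):\ \text{each $b$ has some $a$ with $a\sim b$}; &
(\forall,\exists):\ \text{$a\sim b$ for some $a,b$}.
\end{array}
\label{eq:flat}
\end{equation}
In each case $\val{W_i}{x}\le\val{W'_i}{y}$ holds in any lattice, provided that
$x_a\le y_b$ whenever $a\sim b$. So the proof of (3)$\Rightarrow$(1) in
Lemma~\ref{lem:windows} applies to any lattice with a least element.

(b) Soundness is a finite check by Lemma~\ref{lem:windows}(2). For sound rules,
(\ref{eq:test}) reduces the second question to whether one integer system is
solvable modulo some prime. In Smith normal form the system consists of equations
$d_i\lambda_i=b_i$. If no equation has $d_i=0\ne b_i$, all large primes work.
Otherwise only the prime divisors of such a $b_i$ need to be tried.
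\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gate}]
In $\{0,1\}$, if the left side of (\ref{eq:gate}) is $1$, this is witnessed by
tuples in $f^{-1}(0)$ and $f^{-1}(1)$. They differ at some $i$, so the right side
is $1$.

Suppose that $f(a)=\mu_0+\sum_i\mu_ia_i$, and let $v$ lie in the left side. Write
\[
v=\sum_{f(a)=1}v_a=-\sum_{f(a)=0}v_a,\qquad v_a\in\bigcap_i x_{i,a_i}.
\]
Since $\sum_a v_a=0$, the vector $u_i=\sum_{a_i=1}v_a$ lies in
$x_{i,0}\cap x_{i,1}$. Moreover $\sum_i\mu_iu_i=\sum_a(f(a)-\mu_0)v_a=v$. So $v$
lies in the right side.

Conversely, let $V$ be the space of functions $\mathrm{dom}f\to F$ modulo the
constants. Let $x_{i,c}$ be the image of the functions supported on
$\{a:a_i=c\}$. The class of $f$, which is also that of $f-1$, lies in the left
side. The space $x_{i,0}\cap x_{i,1}$ is spanned by the class of $a\mapsto a_i$.
So the inequality makes $f$ affine.

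An affine extension of $f_p$ must be $\sum_ia_i$, as the tuples of weight at most
one show. A tuple of weight $p$ then forces $p=0$ in $F$.
\end{proof}

\subsection{Reductions}

Our circuits have gates that compute arbitrary functions of at most two arguments
over $\D$. For a prefix $P$ and a circuit $M$ with Boolean output, let $T(P.M)$ be
the following QCSP. Append to $P$ one existential variable per gate, with the
range of the gate as its domain. Take as constraints the gate equations and the
equation ``output $=1$''. For Boolean circuits we give all gates the domain
$\{0,1\}$.

A \emph{reduction} from $P.M$ to $P'.M'$, written on disjoint variables, consists
of a merge of the two prefixes and of a circuit for each \emph{computed} variable,
that is, each universal variable of $P$ and each existential variable of $P'$.
This circuit gives a value in the domain of the variable from the variables that
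precede it in the merge. We also require an extended Frege derivation of $M'$
from $M$ and these definitions. It is written with atoms ``$x=a$'' for variables
and gates, and may use that each of them takes exactly one value in its domain.

To \emph{copy} a variable is to place its computed version just after its other
version and set them equal. The reductions that we construct only copy variables,
make case distinctions of constant size, and substitute equals into a circuit.
Their derivations can thus be written in polynomial time.

\begin{lemma}
\label{lem:tseitin}
\emph{(a)} For a fixed large enough $k$, a reduction can be turned in polynomial
time into a derivation of $T(P'.M')$ from $T(P.M)$ by sound flat rules of width at
most $k$.

\emph{(b)} Let $P,P'$ be the prefixes of an instance of a fixed rule $\rho$, and
let $M$ read only $S$ and the gaps. Then $T(P'.\,C'\wedge M)$ can be derived from
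$T(P.\,C\wedge M)$ in polynomial time, using $\rho$ and sound flat rules of bounded
width.
\end{lemma}

\begin{proof}
We use the following sound rules, which have at most one variable per window:
\begin{itemize}
\item[(F1)] delete a constraint, or add one that is implied by others, on a
bounded number of variables in all;
\item[(F2)] insert a new existential variable, defined by a gate from earlier
variables;
\item[(F3)] insert or delete a variable that occurs in no constraint;
\item[(F4)] make a universal variable existential, and define it from earlier
variables by a gate with values in its domain.
\end{itemize}

(a) Go through the merge from left to right. Insert the universal variables of
$P'$ by (F3). Insert its existential variables, and the gates of all defining
circuits, by (F2). Treat the universal variables of $P$ by (F4). Append the gates
of $M'$, and a Boolean variable for each atom, extension variable and subformula
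of the derivation, again by (F2). Each hypothesis, axiom and inference involves
boundedly many of these variables. So (F1) sets the variable of each line to $1$
in turn, and finally the output of $M'$. Delete everything that is not part of
$T(P'.M')$.

(b) By (F1), add the constraints of $C$ and set the output of $M$ to $1$. Delete
the gates outside $M$. Apply $\rho$, with the gates of $M$ in the last gap. Then
restore the circuit form by (F1) and (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:systems}]
(a) We use the formalized strategy extraction and normal form of \cite{BBCP}; see
also \cite[proof of Theorem~3.3]{CS}. They state that an $\EFred$ refutation can
be converted, in polynomial time and in both directions, into the following data:
a circuit for each universal variable in terms of the earlier variables, and an
extended Frege proof that the matrix is false when these circuits are followed.

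Such data form a reduction to the false formula with empty prefix. From a ternary
QCSP $P.C$ we reach $T(P.C)$ by (F1) and (F2). Lemma~\ref{lem:tseitin}(a) and a last
use of (F1) then give a refutation by flat rules.

Conversely, each instance of a sound flat rule gives a reduction. Copy the gaps.
For the $i$-th windows, place the computed variables after the others, and use
(\ref{eq:flat}) to define them so that $\alpha\preceq_i\beta$ is maintained. At the
end $\alpha\preceq_m\beta$, so the left constraints imply the right ones.

Given a refutation, insert the prefixes one after another into a single linear
order that extends all the merges. Give constant values to the universal variables
of the last QCSP. Every variable, other than the existential variables of the
first QCSP, is now defined exactly once, from earlier variables. The derivations
concatenate to a proof that the first matrix is false under these definitions.
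These are the required data.

(b) Code each variable by a block of bits, through a surjection onto its domain.
Consider one step, and the relations $\preceq_i$ for one-dimensional spaces. For
each pair $\alpha\preceq_i\beta$ we derive in $\Gs$ that the left formula after
$W_i$, with $\alpha$ substituted, implies the right formula after $W'_i$, with
$\beta$ substituted. The earlier gap variables are free. For $i=m$ the implication
between the matrices is immediate. A gap is crossed with two quantifier rules per
bit. A window is crossed by expanding its boundedly many quantifiers and
substituting into the fixed tautology
\[
\bigwedge_{\alpha a\preceq_i\beta b}(x_a\to y_b)\;\to\;
\bigl(\val{W_i}{x}\to\val{W'_i}{y}\bigr).
\]
There are boundedly many pairs, so this takes polynomial time. Cuts join the
steps, and a QCSP that contains $\bot$ is refuted directly.
\end{proof}

\subsection{Upper Bounds}

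\begin{proof}[Proof of Proposition~\ref{prop:P}]
For each step we show how the universal player can play the left game while
running a single play of the right game against his strategy for it. He ensures
that if the left play is a solution, so is the right play. For a flat rule he
follows the reduction above.

For an inequality valid in all lattices he copies the gaps and $\bar z$. Inside
the window he maintains that $s\le t$ holds in all lattices, where $s,t$ are the
subterms at the two current positions. If $s$ is a join, he waits for his
opponent. Otherwise, if $t$ is a meet, he asks his strategy on the right. In both
cases any move preserves the invariant. In the remaining cases, Whitman's theorem
\cite{Whitman} says that $s$ and $t$ are the same generator, or $s'\le t$ for a
meetand $s'$ of $s$, or $s\le t'$ for a joinand $t'$ of $t$. Accordingly he leaves
the window with $\pi=\pi'$, moves to $s'$, or moves to $t'$.

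Composing these procedures runs one play of each QCSP in the refutation, which
takes polynomial time. The last play is not a solution, so neither is the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Call an $\F_p$-valued flow on a QCSP \emph{refuting} if it has total $1$ and
vanishes on all solutions. Given such a flow, the universal player can keep the
weight of the current position nonzero, and he then wins.

Consider an instance of an $\F_p$-linear rule. By Lemma~\ref{lem:windows},
$\varepsilon\preceq_0\varepsilon$ for the class of all nonzero $\F_p$-spaces. For
each pair $\alpha\preceq_{i-1}\beta$, fix by Lemma~\ref{lem:matrix} a matrix
$\lambda^{\alpha\beta}$ supported on the pairs with $\alpha a\preceq_i\beta b$. For
the other pairs put $\lambda^{\alpha\beta}=0$. Define
\[
\mu(\varepsilon,\varepsilon)=1,\qquad
\mu(\alpha a,\beta b)=\mu(\alpha,\beta)\,\lambda^{\alpha\beta}_{ab},
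\]
so that $\mu$ is supported on related pairs. Let $w'$ be a refuting flow on the
right. For a left position made of values $\alpha$ of the first $i$ windows and
values $\gamma$ of gap variables, put
\[
w(\alpha,\gamma)=\sum_{\beta\in[W'_1\cdots W'_i]}\mu(\alpha,\beta)\,w'(\beta,\gamma).
\]
In the gaps, the flow equations hold by linearity. At the start of a window, the
vector $(w(\alpha a,\gamma))_a$ is the combination, with coefficients
$\mu(\alpha,\beta)$, of the vectors
$\lambda^{\alpha\beta}\,(w'(\beta b,\gamma))_b$. Each of these with a nonzero
coefficient is a flow on the window, of total $w'(\beta,\gamma)$. The combination
is therefore a flow of total $w(\alpha,\gamma)$. Hence $w$ extends to a flow of
total $1$. If $(\alpha,\gamma)$ is a solution and $\mu(\alpha,\beta)\ne0$, then
$\alpha\preceq_m\beta$, so $(\beta,\gamma)$ is a solution. Hence $w$ is refuting.

The last QCSP has no solution. It has the refuting flow $w_r$ that gives weight
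$1$ to the plays in which all universal variables take their first value, and $0$
to the other plays. So the first QCSP has a refuting flow
\[
w_0(t_0)=\sum_{t_1,\dots,t_r}\Lambda_1(t_0,t_1)\cdots\Lambda_r(t_{r-1},t_r)\,w_r(t_r),
\]
where $t_j$ ranges over the plays of the $j$-th QCSP and the entries of
$\Lambda_j$ are computable in polynomial time. The weight of a position is the sum
of the weights of the plays that extend it with first values on all remaining
existential variables. It is thus a sum, over strings of polynomial length, of
polynomial-time computable elements of $\{0,\dots,p-1\}$. Its residue is found by
$p$ queries to a $\ModP{p}$ oracle, one for each constant that can be added to it.
\end{proof}

\subsection{Lower Bounds}

Fix a calculus $\R$. We write $M[\pi]$ for a circuit that reads the variables of $W$
only through a code of the value of $\pi$. An inequality $(W,\pi)\le(W',\pi')$ is
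\emph{available} if, for some $k$, one can construct in polynomial time
$\R^{(k)}$-derivations of $T(P_1W'P_2.\,M[\pi'])$ from $T(P_1WP_2.\,M[\pi])$, for all
$P_1,P_2,M$. By Lemma~\ref{lem:tseitin}(a), the choice of the codes and of the
constant-size circuits for $\pi,\pi'$ does not matter.

\begin{lemma}
\label{lem:available}
The following inequalities are available:
\emph{(a)} those whose rule is structural or belongs to $\R$;
\emph{(b)} the test inequalities of the rules of $\R$ that are not vacuous;
\emph{(c)} those that hold in all lattices satisfying a set $E$ of available
inequalities.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:tseitin} throughout.

(a) Reduce to $P_1W\exists\bar zP_2.\,(\bar z=\pi)\wedge M[\bar z]$, apply the rule,
and eliminate $\bar z$ by another reduction.

(b) First reduce $P_1W^+P_2.\,M[r(\alpha)|_S,\gamma]$ to
$P_1W^+P_2.\,C\wedge M[\alpha|_S,\gamma]$. To do so, compute the new existential
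window variables by $r$, and copy all the others. Apply $\rho$ to obtain
$P_1W'^+P_2.\,C'\wedge M[\beta|_S,\gamma]$.

Then reduce to $P_1W'^+P_2.\,M[r'(\beta)|_S,\gamma]$. Here we copy all variables,
with one exception: once the old position is losing in $W'_1\cdots W'_m.\,C'$, the
old universal window variables are computed so as to keep it losing. Either the
old play violates $C'$, or it is an outcome, equals the new play and is fixed by
$r'$. In both cases the required implication holds.

(c) This is Birkhoff's completeness argument. Consider the least preorder on
lattice polynomials that contains the inequalities valid in all lattices, and the
pairs
\[
u[s(t_1,\dots,t_l)]\le u[s'(t_1,\dots,t_l)],
\]
where $s\le s'$ belongs to $E$ and $u$ is a polynomial with a hole. It is
compatible with join and meet, so its classes form a lattice, which satisfies $E$.
The two sides of our inequality are therefore joined by a finite chain of such
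pairs.

Represent $u[s(t_1,\dots,t_l)]$ on the prefix $W_uW_sW_{t_1}\cdots W_{t_l}$. Its map
returns $\pi_u$ unless this is the hole, and in that case returns $\pi_{t_j}$ for
$j=\pi_s$. By idempotence this term has the right value in all lattices. It reads
$W_s$ only through $\pi_s$, so availability of $s\le s'$ performs the step. All
other links of the chain, including the changes of representation, hold in all
lattices and are covered by~(a).
\end{proof}

Let $f$ be a gate of arity $m$. A language $K$ \emph{has $f$-trees} if there are a
polynomial $d=d(|x|)$ and a polynomial-time predicate $h$ with the following
property. Label the leaves of the complete $m$-ary tree of depth $d$ by
$h(x,i_1,\dots,i_d)$, and apply $f$ at every inner node. Then all values are
defined, and the root has value $K(x)$.

\begin{lemma}
\label{lem:trees}
If the gate inequality of $f$ is available then, for all large enough $k$,
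extraction for $\R^{(k)}$ is hard for the class of languages that have $f$-trees.
\end{lemma}

\begin{proof}
For $0\le j\le d$, consider the formula
\[
H_j:\qquad \exists x\;\exists i_1\cdots\exists i_j\;\forall c_j\;
\exists e_{j+1}\forall i_{j+1}\cdots\exists e_d\forall i_d.\quad
h(x,i_1,\dots,i_d)=c_d .
\]
Here $c_j$ is a bit. The $i_l$ and $e_l$ are blocks of bits that code, through fixed
surjections, an index in $\{1,\dots,m\}$ and a tuple in $f^{-1}(c_{l-1})$. For $l>j$,
the matrix computes $c_l$ as the $i_l$-th coordinate of that tuple.

In $H_0$, the existential player wins from the position reached just before
$e_{l+1}$ (from the final position if $l=d$) iff $c_l$ is the value of the node
$i_1\cdots i_l$. This follows by downward induction. If $c_l$ is correct, she names
the true values of the children. If it is not, every tuple in $f^{-1}(c_l)$ is wrong
at some child, which her opponent selects. So $(x,c_0)$ is losing iff
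$c_0\ne K(x)$.

The matrix of $H_j$ reads the window $\forall c_j\exists e_{j+1}\forall i_{j+1}$ only
through the pair $(i_{j+1},c_{j+1})$. With this map, the window is the left side of
(\ref{eq:gate}). The right side is $\exists i_{j+1}\forall c_{j+1}$. So one use of the
gate inequality leads from $H_j$ to $H_{j+1}$. Finally, $H_d$ reduces to the false
formula by setting $c_d=1-h(x,i_1,\dots,i_d)$. This refutes $T(H_0)$ in polynomial
time, with a bound $k$ that does not depend on $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In each case we apply Lemmas~\ref{lem:available} and~\ref{lem:trees}.

(a) Languages in $\ModP{2}$ have exclusive-or trees by definition. For general
$p$, let $K\in\ModP{p}$ be given by $d$ and $h$. For a string $y$ of length at most
$d$, let $Z_y\in\F_p$ be the sum of $h(x,\cdot)$ over the extensions of $y$ of
length $d$. We label each node of depth $j$ with a form
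\[
\ell=\kappa_1Z_{y_1}+\dots+\kappa_{p-1}Z_{y_{p-1}},\qquad |y_1|=\dots=|y_{p-1}|=j,
\]
and give it the value $\ell^{p-1}\in\{0,1\}$. The root is labelled $Z_\varepsilon$
and has value $K(x)$.

Substitute $Z_y=Z_{y0}+Z_{y1}$, and treat the $2(p-1)$ new terms as indeterminates.
Then $\ell^{p-1}$ is homogeneous of degree $p-1$. To each of its monomials apply the
polarization identity
\[
(p-1)!\;z_1\cdots z_{p-1}=\sum_{I\subseteq\{1,\dots,p-1\}}(-1)^{p-1-|I|}
\Bigl(\sum_{i\in I}z_i\Bigr)^{p-1}.
\]
Since $(p-1)!\ne0$ in $\F_p$, this writes $\ell^{p-1}$ as a linear combination of
$(p-1)$-th powers of forms, each involving at most $p-1$ indeterminates. There are
at most $p^{2(p-1)}$ such forms. Repeat each as often as its coefficient requires,
and pad with the zero form. This gives the labels of the $(p-1)p^{2(p-1)}$
children, and $f_p$ maps their values to the value of the parent. The labels along
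a path, and the value of a leaf, are computable in polynomial time.

(b) By quantified Boolean formulas, each $K\in\PSPACE$ has NAND-trees. We convert
them into trees for a gate whose inequality follows from (\ref{eq:ndist}).

Let $r=2n$, and let $B$ be the set of functions $\{0,1\}^r\to\{0,1\}$. The
coordinates of the gate are the pairs $(I,\theta)$, where
$I\in\{1,\dots,2r\}^r$ and $\theta:B\times\{0,1\}^r\to\{0,1\}$. For $g\in B$ and
$z\in\{0,1\}^{2r}$, let $a(g,z)$ be the tuple with entries $\theta(g,z_I)$.

Any $s$ distinct strings can be told apart by $s-1$ positions \cite{Bondy}. It
follows that \emph{on any set of at most $2n$ pairs $(g,z)$, every Boolean function
is given by one coordinate of $a$}. In particular $a$ is injective, and we can
define $f$ on its image by
\[
f(a(g,z))=g\bigl(\mathrm{NAND}(z_1,z_2),\dots,\mathrm{NAND}(z_{2r-1},z_{2r})\bigr).
\]

To obtain an $f$-tree, label each node of depth $j$ with a function $g\in B$ and a
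list of $r$ nodes of depth $j$ of the NAND-tree. Its value is $g$ applied to their
values. The root carries a projection and $r$ copies of the root. The child
$(I,\theta)$ carries the function $\theta(g,\cdot)$ and the nodes that $I$ selects
among the $2r$ children of the listed nodes. The values of the children then form
the tuple $a(g,z)$, where $z$ lists the values of those $2r$ nodes. So $K$ has
$f$-trees.

It remains to derive (\ref{eq:gate}). In an $n$-distributive lattice,
$x\wedge\bigvee_{i\in A}y_i$ is the join of the elements
$x\wedge\bigvee_{i\in A'}y_i$ over the nonempty $A'\subseteq A$ with $|A'|\le n$.
This follows by induction on $|A|$, splitting $A$ into $n+1$ nonempty parts. Put
$m_a=\bigwedge_ix_{i,a_i}$. Two applications of this fact write the left side of
(\ref{eq:gate}) as a join of elements
\[
\bigvee_{a\in A_0}m_a\;\wedge\;\bigvee_{a\in A_1}m_a,
\qquad A_c\subseteq f^{-1}(c),\quad |A_c|\le n.
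\]
Some coordinate $i$ agrees with $f$ on $A_0\cup A_1$. So this element is at most
$x_{i,0}\wedge x_{i,1}$.

(c) Languages in UP have trees for the disjunction restricted to
$\{00,01,10\}$. Write $A,A',B,B'$ for $x_{1,0},x_{1,1},x_{2,0},x_{2,1}$, and meets as
products. Two uses of the modular law give the gate inequality:
\[
AB(A'B\vee AB')=B(AA'B\vee AB')=AA'B\vee ABB'\le AA'\vee BB'.\qedhere
\]
\end{proof}

\subsection{The Dichotomy}

We use three classical facts; see \cite{Gratzer}.
\begin{itemize}
\item A lattice embeds in its lattice of filters, ordered by reverse inclusion,
and the two satisfy the same identities.
\item A modular lattice of finite length whose top is a join of atoms is
complemented.
\item A directly indecomposable complemented modular lattice of finite length
$l\ge4$ is the subspace lattice of an $l$-dimensional space over a division ring
(Birkhoff, Menger, Veblen and Young).
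\end{itemize}

\begin{lemma}
\label{lem:geometry}
Let $n\ge3$, and let $L$ be a modular lattice that is not $n$-distributive. Then
all identities of $L$ hold in $\Sub(F^{n+1})$, where $F$ is $\mathbb{Q}$ or some
$\F_p$.
\end{lemma}

\begin{proof}
Let $x,y_0,\dots,y_n$ violate (\ref{eq:ndist}). Put $Y=\bigvee_iy_i$,
$Y_j=\bigvee_{i\ne j}y_i$ and $b=\bigvee_j(x\wedge Y_j)$. Replacing $x$ by
$x\wedge Y$, we have $b<x\le Y$. Define
\[
h_j=Y_j\vee b,\qquad o=\bigwedge_jh_j,\qquad a_j=\bigwedge_{i\ne j}h_i .
\]
Since $a_j\ge y_j$, the elements $a_j$ and $h_j$ are complements in $[o,Y]$. By
modularity $x\wedge h_j=b$, so $x\vee o>o$. By modularity again,
$(x\vee o)\wedge h_j=o$.

Pass to the lattice of filters of $[o,Y]$. A maximal proper filter containing
$x\vee o$ is an atom $q\le x\vee o$, and $q\wedge h_j=o$ for all $j$. Put
$q_j=(q\vee h_j)\wedge a_j$. Then $q_j\wedge h_j=o$ and, by modularity,
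$q_j\vee h_j=q\vee h_j$. The intervals $[o,q_j]$, $[h_j,q\vee h_j]$ and $[o,q]$ are
therefore isomorphic, so $q_j$ is an atom. We have $q_i\le h_j$ for $i\ne j$, whereas
$q_j\not\le h_j$. Hence $U=\bigvee_jq_j$ has height $n+1$.

We claim that $q\le U$. Let $U'=U\vee q$. The element $U'\vee h_j=q\vee h_j$ covers
$h_j$, so $U'$ covers $U'\wedge h_j$. These $n+1$ coatoms of $[o,U']$ have meet $o$.
So $U'$ has height at most $n+1$, and $U'=U$.

On the other hand, $q$ is not below the join of any $n$ of the $q_j$, since that
join is below some $h_j$. In a direct decomposition of $[o,U]$, every atom lies in
one factor, and $q$ is below the join of the $q_j$ that lie in its own factor. This
factor therefore contains all the $q_j$, and is the whole of $[o,U]$.

By the facts above, $[o,U]$ is the subspace lattice of $\Delta^{n+1}$ for a division
ring $\Delta$. If $F$ is the prime field of $\Delta$, extension of scalars embeds
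$\Sub(F^{n+1})$ in it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Case 1 follows from Propositions~\ref{prop:decide}(a) and~\ref{prop:upper}, and
decidability from Proposition~\ref{prop:decide}(b).

For case 2, let $E$ consist of the modular law and the test inequalities of the
rules of $\R$ that are not vacuous. All members of $E$ are available, by
Lemma~\ref{lem:available}. Choose $n\ge3$ at least as large as the number of plays of
the right side of each test inequality.

Suppose that some lattice satisfies $E$ and is not $n$-distributive. By
Lemma~\ref{lem:geometry}, $E$ holds in $\Sub(F^{n+1})$ for a prime field $F$. By
(\ref{eq:test}), all the systems $\Sigma(\rho)$ are solvable over $F$. If
$F=\mathbb{Q}$, reduce their solutions modulo a prime that divides no denominator.
In either case the systems are solvable over a common field $\F_p$. By
(\ref{eq:test}) again, all rules of $\R$ are $\F_p$-linear, which is excluded in
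case~2.

So $E$ implies the $n$-distributive law, and with it the gate inequality
constructed in the proof of Proposition~\ref{prop:lower}(b). That inequality is
available by Lemma~\ref{lem:available}(c), and Lemma~\ref{lem:trees} gives
$\PSPACE$-hardness. Extraction in polynomial space is always possible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conseq}]
Part (a) combines Propositions~\ref{prop:decide}, \ref{prop:gate},
\ref{prop:upper} and~\ref{prop:lower}(a). In part (b), the gate rule excludes all
primes other than $p$ and $\rho$ excludes $p$, so case 2 of
Theorem~\ref{thm:main} applies. The p-simulations in (c) and (d) are given by
Proposition~\ref{prop:systems}.

For the remaining claims, take the formulas that witness hardness for a language
$K$; there is one for each input length. They have polynomial-size refutations in
$\R_q$ if $K\in\ModP{q}$. They have polynomial-size refutations in $\Gs$ if
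$K\in\PSPACE$, by Propositions~\ref{prop:lower}(b) and~\ref{prop:systems}(b).

If these formulas have polynomial-size refutations in $\R_p$, use them as advice.
The first move of the extracted strategy then decides $K$ in polynomial time with a
$\ModP{p}$ oracle. Since $\mathrm{P}^{\ModP{p}}=\ModP{p}$ for prime $p$ \cite{BG},
we get $K\in\ModP{p}/\poly$. This proves (d) and (e). If they have polynomial-size
refutations in $\EFred$, the same argument with Propositions~\ref{prop:systems}(a)
and~\ref{prop:P} gives $K\in\mathrm{P}/\poly$. This proves (c).
\end{proof}

\end{document}
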